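# A Short Proof of the Lifting Theorem for Primal and Dual Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal and dual linear decision rules bound the optimal value of a stochastic linear program from above and below. Georghiou, Wiesemann and Kuhn showed that both bounds become at least as tight when the uncertain parameters are lifted by a map with a linear left inverse. We give a short, self-contained proof. The six problems in their theorem are instances of one program indexed by two function spaces, and a single monotonicity property of this program orders their values. We assume only a compactly supported distribution, locally bounded Borel data, and a locally bounded Borel lifting with a linear left inverse. The same argument matches lifted linear rules with nonlinear rules, up to almost sure equality. It also covers multistage problems in which each history is a linear function of the lifted history.

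## 1 Introduction

A stochastic program asks for decisions that respond to the observed values of random parameters. Its variables are therefore functions, and computing its optimal value is hard even with two stages [3]. A common remedy is to admit only linear functions, which gives an upper bound on the minimal cost [1]. Imposing linearity on the dual variables instead gives a lower bound [6].

The two bounds can be far apart. To narrow the gap, Georghiou, Wiesemann and Kuhn [4] replace the random vector $\xi$ by a higher-dimensional image $L(\xi)$, from which $\xi$ can be recovered linearly. Their main theorem [4, Theorem 3.8] states that this *lifting* preserves the optimal value and can only improve the two bounds. They reach it after four rules for transferring expectations and constraints between probability spaces (Proposition 3.3) and three equivalences between pairs of optimization problems (Propositions 3.4 and 3.6).

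Our aim is to prove this theorem without treating the exact, primal and dual problems separately. We introduce one program with a *trial space*, which contains the decisions, and a *test space*, against which the constraints are averaged. An almost sure equation is an equation tested against all functions, so the three kinds of problem differ only in the choice of these spaces.

This paper makes the following contributions.

1. We prove the lifting theorem by one change of variables and one chain of subspaces. The change of variables also yields all three equivalences mentioned above. The proof uses no duality theory and no result of [4].

2. We show that several hypotheses of [4] can be dropped: strict feasibility, linearity of the data, the normalization and spanning conditions on the support, and continuity, normalization and linear independence of the components of the lifting.

3. We obtain the same inequalities for multistage problems whose histories can be recovered linearly from the lifted histories. The stages may be dependent, and the lifting may depend on the past.

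The ingredients have clear precedents. The closest in spirit is due to Wright [8], who bounds a stochastic linear program by restricting only its primal or only its dual variables to a coarser information structure. Hernández-Lerma and Lasserre [5] combine restricted variables with aggregated constraints in infinite linear programs, and the language of trial and test spaces comes from Petrov–Galerkin methods. Bodur and Luedtke [2] formulate primal and dual rules with general basis functions on the original probability space. Carrying a policy to the lifted space by composing it with the left inverse of $L$ is an idea of [4]. Thomä, Schiffer and Wiesemann [7, Section 2] use it to obtain the primal comparison in one line.

What we add is the reduction of the whole theorem, including its dual half, to a single monotonicity statement. The proofs of Propositions 3.4 and 3.6 and Theorem 3.8 of [4] appear in an electronic companion that we have not consulted, so our comparison concerns the sequence of results in the main text. Like the original theorem, our results compare optimal values and make no claim about the cost of computing them.

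Section 2 introduces the common program, and Section 3 proves the theorem. These two sections contain the complete proof. Section 4 treats multiple stages, and Section 5 gives an example in which every inequality is strict.

**Notation** We write $\mathcal H$ for the space of Borel functions $\mathbb R^k\to\mathbb R$ that are bounded on compact sets, and $\mathcal H_0$ for the subspace of linear functions. For $U\subseteq\mathcal H$, the set $U^n$ consists of the maps into $\mathbb R^n$ whose components lie in $U$. Vector inequalities hold componentwise, and $\inf\emptyset=+\infty$. Whenever we speak of a bijection between feasible sets, we identify functions that agree almost surely.

## 2 Primal and Dual Linear Decision Rules

Let $\xi$ have distribution $\mathbb P$ on $\mathbb R^k$, with expectation $\mathbb E$. We impose one condition on the problem.

**(S)** The support of $\mathbb P$ is compact, $A\in\mathbb R^{m\times n}$, $b\in\mathcal H^m$ and $c\in\mathcal H^n$.

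All expectations below are then finite. The stochastic program is

$$
\text{minimize }\ \mathbb E(c^\top x)\quad\text{subject to}\quad x\in\mathcal H^n,\quad Ax\le b\ \ \mathbb P\text{-a.s.}\tag{$\mathcal{SP}$}
$$

The upper bounding problem $\mathcal{UB}$ adds the requirement that $x(\xi)=X\xi$ for some matrix $X$. The lower bounding problem, as defined in [4, 6], is

$$
\begin{array}{ll}
\text{minimize}&\mathbb E(c^\top x)\\
\text{subject to}&x\in\mathcal H^n,\quad s\in\mathcal H^m,\quad s\ge0\ \ \mathbb P\text{-a.s.},\\
&\mathbb E\big((Ax+s-b)\,\xi^\top\big)=0 .
\end{array}\tag{$\mathcal{LB}$}
$$

For linear subspaces $U,V\subseteq\mathcal H$, consider the program

$$
\begin{array}{ll}
\text{minimize}&\mathbb E(c^\top x)\\
\text{subject to}&x\in U^n,\quad s\in\mathcal H^m,\quad s\ge0\ \ \mathbb P\text{-a.s.},\\
&\mathbb E\big((Ax+s-b)\,v\big)=0\quad\forall v\in V,
\end{array}\tag{$\mathcal G(U,V)$}
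$$

and denote its infimum by $\operatorname{val}(U,V)$. Enlarging $U$ admits more decisions, while enlarging $V$ imposes more constraints. Hence

$$
\operatorname{val}(U,V)\ \text{ is nonincreasing in }U\text{ and nondecreasing in }V.\tag{1}
$$

**Proposition 2.1** *Under **(S)**, eliminating $s$ turns $\mathcal G(U,\mathcal H)$ into $\mathcal{SP}$ restricted to $x\in U^n$. In this sense,*

$$
\mathcal{SP}=\mathcal G(\mathcal H,\mathcal H),\qquad
\mathcal{UB}=\mathcal G(\mathcal H_0,\mathcal H),\qquad
\mathcal{LB}=\mathcal G(\mathcal H,\mathcal H_0).
$$

**Proof** If $V=\mathcal H$, each component $r_i$ of $r=Ax+s-b$ is itself a test function, and the choice $v=r_i$ gives $\mathbb E(r_i^2)=0$. The equations therefore hold if and only if $s=b-Ax$ almost surely, and the sign constraint becomes $Ax\le b$ almost surely. The identity for $\mathcal{LB}$ holds because the coordinates of $\xi$ span $\mathcal H_0$. ∎

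## 3 Lifted Stochastic Programs

We consider a lifting $L:\mathbb R^k\to\mathbb R^{k'}$ and a retraction $R:\mathbb R^{k'}\to\mathbb R^k$ that satisfy one axiom.

**(A)** $L\in\mathcal H^{k'}$, the map $R$ is linear, and $R\circ L$ is the identity on $\mathbb R^k$.

Conditions (S1)–(S2) of [4] imply **(S)**, and axioms (A1)–(A3) of [4] imply **(A)**. Our setting thus contains that of the original theorem.

Let $\mathbb P'$ be the distribution of $\xi'=L(\xi)$. The lifted problems $\mathcal{LSP}$, $\mathcal{LUB}$ and $\mathcal{LLB}$ are the problems $\mathcal{SP}$, $\mathcal{UB}$ and $\mathcal{LB}$ formed on $\mathbb R^{k'}$ with the data

$$
(\mathbb P',\ A,\ b\circ R,\ c\circ R).
$$

These data satisfy **(S)**, because $L$ is bounded on the support of $\mathbb P$ and $R$ is continuous. We write $\mathbb E'$, $\mathcal H'$, $\mathcal H_0'$ and $\mathcal G'$ for the corresponding lifted objects. For $U'\subseteq\mathcal H'$, put $U'\circ L=\{f\circ L:f\in U'\}$. In particular,

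$$
\mathcal H_L:=\mathcal H_0'\circ L=\operatorname{span}\{L_1,\dots,L_{k'}\}.
$$

**Proposition 3.1** *Under **(S)** and **(A)**, we have $\mathcal H'\circ L=\mathcal H$. For all subspaces $U',V'\subseteq\mathcal H'$, composition with $L$ is a cost-preserving bijection from the feasible set of $\mathcal G'(U',V')$ onto that of $\mathcal G(U'\circ L,V'\circ L)$.*

**Proof** We have $\mathcal H'\circ L\subseteq\mathcal H$ because $L$ is Borel and maps compact sets to bounded sets. Equality follows from $g=(g\circ R)\circ L$ for $g\in\mathcal H$. Thus, as $(x',s')$ ranges over $(U')^n\times(\mathcal H')^m$, the pair $(x,s)=(x'\circ L,s'\circ L)$ ranges over all of $(U'\circ L)^n\times\mathcal H^m$. Substituting $\xi'=L(\xi)$ and using $R\circ L=\mathrm{id}$ gives

$$
\begin{aligned}
\mathbb E'\big((c\circ R)^\top x'\big)&=\mathbb E(c^\top x),\\
\mathbb P'(s'\ge0)&=\mathbb P(s\ge0),\\
\mathbb E'\big((Ax'+s'-b\circ R)\,v'\big)&=\mathbb E\big((Ax+s-b)\,(v'\circ L)\big)\qquad\forall v'\in V'.
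\end{aligned}
$$

The two pairs therefore have the same cost, and one is feasible exactly when the other is. Injectivity follows from $\mathbb P'(f\ne g)=\mathbb P(f\circ L\ne g\circ L)$. ∎

We can now read off the lifting theorem.

**Theorem 3.2** *Under **(S)** and **(A)**,*

$$
\inf\mathcal{LB}\le\inf\mathcal{LLB}\le\inf\mathcal{SP}=\inf\mathcal{LSP}\le\inf\mathcal{LUB}\le\inf\mathcal{UB}.
$$

**Proof** The identity $\xi=RL(\xi)$ gives $\mathcal H_0\subseteq\mathcal H_L\subseteq\mathcal H$. By (1),

$$
\underbrace{\operatorname{val}(\mathcal H,\mathcal H_0)}_{\mathcal{LB}}
\le\underbrace{\operatorname{val}(\mathcal H,\mathcal H_L)}_{\mathcal{LLB}}
\le\underbrace{\operatorname{val}(\mathcal H,\mathcal H)}_{\mathcal{SP},\ \mathcal{LSP}}
\le\underbrace{\operatorname{val}(\mathcal H_L,\mathcal H)}_{\mathcal{LUB}}
\le\underbrace{\operatorname{val}(\mathcal H_0,\mathcal H)}_{\mathcal{UB}} .
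$$

Each term is the infimum of the problems named below it. For the original problems this is Proposition 2.1. For the lifted problems, apply Proposition 2.1 to the lifted data and then Proposition 3.1. ∎

The correspondences in [4, Propositions 3.4 and 3.6] come from the same two propositions. As in [4], let $\mathcal{NUB}$ be $\mathcal{SP}$ restricted to the nonlinear rules $x(\xi)=X'L(\xi)$, and let $\mathcal{NLB}$ be $\mathcal{LB}$ with $L(\xi)^\top$ in place of $\xi^\top$.

**Corollary 3.3** *Under **(S)** and **(A)**, composition with $L$ is a cost-preserving bijection between the feasible solutions, and hence between the optimal solutions, within each of the pairs $(\mathcal{LSP},\mathcal{SP})$, $(\mathcal{LUB},\mathcal{NUB})$ and $(\mathcal{LLB},\mathcal{NLB})$.*

**Proof** We have $\mathcal{NUB}=\mathcal G(\mathcal H_L,\mathcal H)$ by Proposition 2.1 and $\mathcal{NLB}=\mathcal G(\mathcal H,\mathcal H_L)$ by definition. Apply Proposition 3.1 with $(U',V')$ equal to $(\mathcal H',\mathcal H')$, $(\mathcal H_0',\mathcal H')$ and $(\mathcal H',\mathcal H_0')$. ∎

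Axiom (A4) of [4] requires the components of $L$ to be linearly independent as random variables. The next example shows that a natural lifting can violate it.

**Example 3.4** *Let $\xi_1=1$, and let $(\xi_2,\xi_3)$ be uniform on the curve $|\xi_2|+|\xi_3|=1$. A breakpoint at zero on each axis gives*

$$
L(\xi)=\big(\xi_1,\ \min\{\xi_2,0\},\ \max\{\xi_2,0\},\ \min\{\xi_3,0\},\ \max\{\xi_3,0\}\big).
$$

*Here $L_1+L_2-L_3+L_4-L_5=0$ almost surely. Nevertheless, **(A)** holds with $R\xi'=(\xi_1',\xi_2'+\xi_3',\xi_4'+\xi_5')$, so Theorem 3.2 applies.*

**Remark 3.5** *A linear retraction is necessary, up to null sets. Suppose that $L\in\mathcal H^{k'}$ satisfies $\inf\mathcal{NUB}\le\inf\mathcal{UB}$ for all data $(A,b,c)$ allowed by **(S)**. Take $c=0$ and the constraints $\xi\le x(\xi)\le\xi$. Then $\mathcal{UB}$ is feasible, and hence so is $\mathcal{NUB}$. This means that $X'L(\xi)=\xi$ almost surely for some matrix $X'$.*

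## 4 Multistage Stochastic Programs

Now let $\xi=(\xi_1,\dots,\xi_T)$ be revealed in blocks, with histories $\xi^t=(\xi_1,\dots,\xi_t)$. Let $\mathcal F_t$ be the space of real Borel functions of $\xi^t$ that are bounded on compact sets, so that $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. We assume the following.

**(MS)** The support of $\mathbb P$ is compact, $A_{t\tau}\in\mathbb R^{m_t\times n_\tau}$, $b_t\in\mathcal F_t^{m_t}$ and $c_t\in\mathcal F_t^{n_t}$ for all $\tau\le t\le T$.

For tuples $U=(U_t)$ and $V=(V_t)$ of subspaces $U_t,V_t\subseteq\mathcal F_t$, the program $\mathcal G(U,V)$ becomes

$$
\begin{array}{lll}
\text{minimize}&\mathbb E\big(\sum_t c_t^\top x_t\big)\\
\text{subject to}&x_t\in U_t^{n_t},\quad s_t\in\mathcal F_t^{m_t},\quad s_t\ge0\ \ \mathbb P\text{-a.s.}&\forall t,\\
&\mathbb E\big(\big(\sum_{\tau\le t}A_{t\tau}x_\tau+s_t-b_t\big)v\big)=0&\forall t,\ \forall v\in V_t .
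\end{array}
$$

In this section, $\mathcal H$ denotes the tuple $(\mathcal F_t)$, and $\mathcal H_0$ denotes the tuple of spaces of linear functions of $\xi^t$. The components of the stage-$t$ residual lie in $\mathcal F_t$, so they can be tested against themselves as in Proposition 2.1. Thus $\mathcal{MSP}:=\mathcal G(\mathcal H,\mathcal H)$ is the usual multistage program with the almost sure constraints $\sum_{\tau\le t}A_{t\tau}x_\tau\le b_t$. Its primal and dual linear decision rule approximations are $\mathcal{MUB}:=\mathcal G(\mathcal H_0,\mathcal H)$ and $\mathcal{MLB}:=\mathcal G(\mathcal H,\mathcal H_0)$.

We lift stage $t$ to a vector $\xi_t'=L_t(\xi^t)$ and write $L^t(\xi^t)=(L_1(\xi^1),\dots,L_t(\xi^t))$ for the lifted history.

**(MA)** For each $t$, the components of $L_t$ lie in $\mathcal F_t$, and there is a linear map $R^t$ with $R^t\circ L^t=\mathrm{id}$.

The problems $\mathcal{LMSP}$, $\mathcal{LMUB}$ and $\mathcal{LMLB}$ are formed from the distribution of $\xi'$ and the data $A_{t\tau}$, $b_t\circ R^t$ and $c_t\circ R^t$.

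**Theorem 4.1** *Under **(MS)** and **(MA)**,*

$$
\inf\mathcal{MLB}\le\inf\mathcal{LMLB}\le\inf\mathcal{MSP}=\inf\mathcal{LMSP}\le\inf\mathcal{LMUB}\le\inf\mathcal{MUB}.
$$

**Proof** Composition with $L^t$ maps the lifted space $\mathcal F_t'$ into $\mathcal F_t$, and it is onto because $g=(g\circ R^t)\circ L^t$. It also maps the linear functions of the lifted history onto the span of the components of $L^t$. Let $\mathcal H_L$ be the tuple of these spans.

As in Proposition 3.1, substitute $\xi_t'=L_t(\xi^t)$ for all $t$ in the objective, the sign constraints and the test equations. This shows that $\mathcal{LMLB}$, $\mathcal{LMSP}$ and $\mathcal{LMUB}$ have the values $\operatorname{val}(\mathcal H,\mathcal H_L)$, $\operatorname{val}(\mathcal H,\mathcal H)$ and $\operatorname{val}(\mathcal H_L,\mathcal H)$, respectively. By **(MA)**, the inclusions $\mathcal H_0\subseteq\mathcal H_L\subseteq\mathcal H$ hold at each stage. The claim follows because (1) also holds for stagewise inclusion. ∎

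## 5 Numerical Example

We return to one stage and show that all four inequalities in Theorem 3.2 can be strict at once. Let $\xi=(1,\theta)$ with $\theta$ uniform on $\{-2,-1,1,2\}$, and minimize $\mathbb E(x)$ subject to $x\ge\theta$ and $x\ge-\theta$. The optimal value is $\mathbb E|\theta|=3/2$.

Take $L(\xi)=(\xi_1,\xi_2,\max\{\xi_2-1,0\})$, and let $R$ delete the last coordinate. Viewed as functions of $\theta$ on the support, the elements of $\mathcal H_0$ are the affine functions. The elements of $\mathcal H_L$ are the functions satisfying

$$
f(-1)=\tfrac23f(-2)+\tfrac13f(1).
$$

A feasible affine rule has cost $\frac12(x(-2)+x(2))\ge2$, with equality for $x\equiv2$. A feasible rule in $\mathcal H_L$ satisfies

$$
4\,\mathbb E(x)=\tfrac53x(-2)+\tfrac43x(1)+x(2)\ge\tfrac{20}3,
$$

with equality for the rule with values $(2,\frac53,1,2)$. The upper bounds are therefore $2$ and $5/3$.

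For $V\in\{\mathcal H_0,\mathcal H_L\}$, the problem $\mathcal G(\mathcal H,V)$ is a feasible finite linear program. Its dual maximizes $\mathbb E((y_1-y_2)\theta)$ over $y_1,y_2\in V$ with $y_1,y_2\ge0$ and $y_1+y_2=1$ on the support. Equivalently, it maximizes $\mathbb E(g\theta)$ over $g\in V$ with $|g|\le1$ on the support. An affine such $g$ has slope at most $1/2$, so $g=\theta/2$ is optimal in $\mathcal H_0$, with value $5/4$. In $\mathcal H_L$ we have

$$
4\,\mathbb E(g\theta)=-\tfrac83g(-2)+\tfrac23g(1)+2g(2)\le\tfrac{16}3,
$$

with equality for the function with values $(-1,-\frac13,1,1)$. Table 1 collects the results.

| $\mathcal{LB}$ | $\mathcal{LLB}$ | $\mathcal{SP}$, $\mathcal{LSP}$ | $\mathcal{LUB}$ | $\mathcal{UB}$ |
|:-:|:-:|:-:|:-:|:-:|
| $5/4$ | $4/3$ | $3/2$ | $5/3$ | $2$ |

Table 1: *Exact optimal values in the example.*
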